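# Admissibility of equivariant estimators of the ordered scale parameters of several exponential distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $\sigma_i$ under linex loss when the scale parameters of $k$ exponential populations satisfy $\sigma_1\le\dots\le\sigma_k$. Kayal and Patra (2023) showed that an equivariant estimator which leaves a certain band is improved by truncation. For known locations we obtain a stronger sufficient condition for inadmissibility. Under a mild regularity condition, we also give a necessary and sufficient condition for the admissibility of any equivariant estimator that is linear on a set of positive measure. It follows that the truncated estimators are themselves inadmissible unless they reduce to the pooled estimator. For unknown locations we prove that every affine equivariant estimator of $\sigma_i$ is inadmissible if and only if the sample sizes satisfy $n_1+\dots+n_{i-1}<k$. In that case, truncation followed by one explicit correction improves all of them.

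**Keywords:** Decision theory; Equivariant estimator; Linex loss; Admissibility; Blyth's method; Order restriction.

## 1 Introduction

Ordered scale parameters arise in life testing when a product is tested after successive design improvements or at decreasing levels of stress. General accounts of inference under such restrictions are Barlow et al. (1972) and van Eeden (2006).

Let $(X_{j1},\dots,X_{jn_j})$, $j=1,\dots,k$, $k\ge2$, be independent random samples with densities
$$\sigma_j^{-1}\exp\{-(x-\mu_j)/\sigma_j\},\qquad x>\mu_j,$$
where $0<\sigma_1\le\dots\le\sigma_k$. We fix $i$ and estimate $\sigma_i$ under the linex loss $L(\delta/\sigma_i)$, where
$$L(t)=e^{p(t-1)}-p(t-1)-1,\qquad p\ne0.$$
Throughout,
$$\lambda_j=\frac1{\sigma_j},\qquad n=\sum_{j=1}^k n_j,\qquad N=\sum_{j=i}^k n_j,\qquad c(q)=\frac{1-e^{-p/(q+1)}}{p}.$$
The function $c$ is positive and strictly decreasing on $(0,\infty)$. A direct calculation gives
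$$E\,[\,G\,L'(c(q)G)\,]=0\qquad\text{for } G\sim Gamma(q,1).\tag{1.1}$$

"Admissible" means admissible among all estimators. Since $L$ is convex, only nonrandomized functions of the sufficient statistic need be considered. Risks may be infinite. An estimator whose risk is infinite everywhere is inadmissible, because the unrestricted best equivariant estimator has finite risk.

Vijayasree, Misra and Singh (1995) used the method of Brewster and Zidek (1974) to obtain sufficient conditions for inadmissibility under squared error. Kayal and Patra (2023, Theorems 2.2 and 3.2) did so under linex loss. For two populations, smooth improvements are due to Misra et al. (2002) and Garg and Misra (2023). Improvements which use the sample minima, following Stein (1964), Arnold (1970) and Zidek (1973), appear in Bajpai and Patra (2024) and Mondal (2026). Theorem 2.6 of Mondal, combined with truncation, yields the case $k=2$, $i=1$ of our Theorem 3.3(i).

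Less is known about admissibility. Nematollahi and Meghnatisi (2011) compared mixed estimators of two ordered gamma scales. Under quadratic loss, linear estimators were studied by Karlin (1958) for one parameter, and by Farrell, Klonecki and Zontek (1989) for a vector of gamma scales. The latter is the closest precedent we know for Theorem 2.6.

Section 2 treats known locations. It strengthens the truncation theorem, constructs admissible estimators, and gives an exact characterization for estimators that are linear somewhere. Section 3 treats unknown locations and determines exactly when the hypothesis of the truncation theorem can be dropped. Section 4 concludes.

## 2 Estimation when the location parameters are known

Take $\mu_j=0$. The sums $S_j=\sum_hX_{jh}\sim Gamma(n_j,\sigma_j)$ are independent and sufficient. Put $U_j=S_j/S_i$, so that $U_i=1$. The estimators that are equivariant under a common change of scale are
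$$\delta_\psi(S)=S_i\,\psi(U),\tag{2.1}$$
with $\psi$ real and measurable. The unrestricted best scale equivariant estimator is $c(n_i)S_i$.

### 2.1 Improving upon scale equivariant estimators

Let $J\subset\{1,\dots,k\}$ contain $i$. Write $n_J=\sum_{j\in J}n_j$ and $u_J=(u_j)_{j\in J}$, and define
$$A_J=c(n_J)\sum_{j\in J,\;j\le i}u_j,\qquad 
B_J=\begin{cases}c(n_J)\sum_{j\in J}u_j,&\text{if }\min J=i,\\ \infty,&\text{otherwise.}\end{cases}$$
Let $\underline\psi_J(u_J)$ and $\overline\psi_J(u_J)$ be the essential infimum and supremum of $\psi$ over the coordinates outside $J$. Set
$$\psi_J=\psi+(A_J-\overline\psi_J)^+-(\underline\psi_J-B_J)^+.\tag{2.2}$$
The difference $\psi-\psi_J$ depends only on $u_J$, and at most one of the two corrections is nonzero. Almost everywhere, $\psi_J\ge B_J$ where $\psi_J<\psi$, and $\psi_J\le A_J$ where $\psi_J>\psi$.

The variable $G=\sum_{j\in J}\lambda_jS_j$ is $Gamma(n_J,1)$ and independent of $U_J$. The order restriction gives
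$$\lambda_iS_iA_J\le c(n_J)G\le\lambda_iS_iB_J.$$
The tangent inequality for $L$ at $\lambda_i\delta_{\psi_J}$ and the monotonicity of $L'$ now yield
$$L(\lambda_i\delta_\psi)\ge L(\lambda_i\delta_{\psi_J})+\lambda_iS_i(\psi-\psi_J)\,L'(c(n_J)G),\tag{2.3}$$
with strict inequality where $\psi_J\ne\psi$. Since $S_i/G$ is a function of $U_J$, (1.1) shows that the last term has conditional mean zero given $U_J$. This proves the following result.

**Theorem 2.1.** *For every $J\ni i$, the risk of $\delta_{\psi_J}$ is nowhere larger than that of $\delta_\psi$. If $\psi_J\neq\psi$ on a set of positive measure, it is strictly smaller wherever the risk of $\delta_\psi$ is finite.*

For $J=\{1,\dots,k\}$ we write $A,B,\psi_0$ for $A_J,B_J,\psi_J$. Then $\psi_0$ is the truncation of $\psi$ to the band $[A,B]$, and we recover Theorem 2.2 of Kayal and Patra (2023). Other choices of $J$ improve estimators that already lie in the band. The idea of adding a correction designed for one estimator to another comes from double shrinkage (Kubokawa, 1994; see also Bajpai and Patra, 2024). The choice $J=\{i,\dots,k\}$ gives an example.

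**Corollary 2.2.** *For $1<i<k$, the estimator $\delta^*=\max\{c(n_i)S_i,\ c(n)(S_1+\dots+S_i)\}$ of Kayal and Patra is dominated by*
$$\delta^*-\{c(n_i)S_i-c(N)(S_i+\dots+S_k)\}^+.$$

### 2.2 A class of admissible estimators

For $i\le l\le k$ let
$$\mathcal A_l=\{a:\ a_1\ge\dots\ge a_l>0,\ \ a_j=0\text{ for }j>l,\ \ a_i=1\}.$$
Fix $q\ge1$ and a finitely supported probability measure $\nu$ on $\mathcal A_l$. For a positive function $H$ put
$$M(\tau,s)=\int e^{-\tau a\cdot s}\,\nu(da),\qquad 
F_H(d,s)=\int_0^\infty L(\tau d)\,\tau^{q-1}M(\tau,s)H(\tau)\,d\tau .$$
The function $F_1(\cdot,s)$ has a unique minimizer $\delta=\delta_{\nu,q}(s)$. It is the unique solution of
$$\int(a\cdot s-p\delta)^{-q-1}\nu(da)=e^p\int(a\cdot s)^{-q-1}\nu(da)\tag{2.4}$$
such that $p\delta<a\cdot s$ for all atoms $a$. This estimator has the form (2.1). If $\nu$ is a point mass at $a$, it equals $c(q)\,a\cdot s$.

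Put $z=s_1+\dots+s_l$ and $r=n_{l+1}+\dots+n_k$, with empty sums equal to zero. In this subsection, $C$, $C_0$ and $\kappa$ denote positive constants that depend only on $p,q,\nu$ and the sample sizes.

For each atom, $a\cdot s$ lies between two positive multiples of $z$. Each term on the left of (2.4) is at most the right side, so $a\cdot s-p\delta$ is at least a positive multiple of $z$. For at least one atom, $a\cdot s-p\delta\le e^{-p/(q+1)}a\cdot s$. Consequently
$$|\delta|\le Cz,\qquad \{L(\tau\delta)+|L'(\tau\delta)|\}\,M(\tau,s)\le C(1+\tau z)e^{-2\kappa\tau z}.\tag{2.5}$$

We use the method of Blyth (1951), with an integration by parts in the manner of Brown and Hwang (1982).

**Lemma 2.3.** *Let $H>0$ be locally absolutely continuous, with $-\frac12\le\tau H'/H\le r+1$ almost everywhere. Then*
$$F_H(\delta(s),s)-\inf_dF_H(d,s)\le C\int_0^\infty\tau^{q-1}e^{-\kappa\tau z}\,\frac{(\tau H')^2}{H}\,d\tau .$$

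**Proof.** By rescaling $\tau$, $d$ and $H$, we may assume that $z=1$ and $H(1)=1$. Then $H\le\tau^{-1/2}+\tau^{r+1}$ everywhere, and $H\ge2^{-1/2}$ on $[1,2]$. Call the integral on the right $\mathcal E$, and let
$$Q(\tau)=\int_0^\tau t^qL'(t\delta)M(t,s)\,dt.$$
Equation (2.4) says that $Q(\infty)=0$, so (2.5) gives $|Q(\tau)|\le C\tau^{q+1}e^{-\kappa\tau}$. Put $I=\int_0^\infty HQ'\,d\tau=-\int_0^\infty H'Q\,d\tau$. By the Cauchy–Schwarz inequality,
$$I^2\le C\,\mathcal E\int_0^\infty\tau^{q+1}e^{-\kappa\tau}H\,d\tau\le C\,\mathcal E .$$

We have $F_H(\delta,s)\le C$, while $F_H(d,s)\ge C^{-1}\min_{1\le\tau\le2}L(\tau d)$. The infimum may therefore be restricted to a bounded interval that depends on neither $H$ nor $s$. For $d$ in this interval, apply Taylor's formula with $L''>0$ when $\tau\in[1,2]$, and convexity for the other $\tau$. This gives
$$F_H(d,s)\ge F_H(\delta,s)+I(d-\delta)+C_0(d-\delta)^2\ge F_H(\delta,s)-\frac{I^2}{4C_0}.\qquad\Box$$

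The next theorem is stated in the strong form needed in Section 3.

**Theorem 2.4.** *Suppose that $N\le q\le n_1+\dots+n_l$. Let $Z$ be independent of $S$, with a distribution free of the parameters. Suppose that the risk of $\delta'(S,Z)$ is at most that of $\delta_{\nu,q}$ at every $\lambda_1\ge\dots\ge\lambda_k>0$ with $\lambda_j\ge1$ for $j<i$. Then $\delta'=\delta_{\nu,q}$ almost surely. In particular, $\delta_{\nu,q}$ is admissible.*

**Proof.** *The priors.* For $0<\eta\le\frac12$ put $\epsilon_0=\eta^{1/\eta}$ and
$$g(\epsilon)=\begin{cases}\eta\,(\epsilon/\epsilon_0)^{r+1},&0\le\epsilon\le\epsilon_0,\\ \epsilon^\eta,&\epsilon_0\le\epsilon\le1,\\ 1,&\epsilon\ge1.\end{cases}$$
The function $\epsilon^{-r}g'(\epsilon)$ is bounded. Let $I_\eta=\int_0^1\epsilon^{-r}g'(\epsilon)\,d\epsilon\in[1,\infty)$ and $\zeta=\eta/I_\eta$. Let $\omega>0$ be the least value of $a_l$ among the atoms of $\nu$. For $0<\epsilon\le\tau$ define
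$$\lambda_j=\tau a_j+1\ \ (j<i),\qquad \lambda_j=\tau a_j\ \ (i\le j\le l),\qquad\lambda_j=\omega\epsilon\ \ (j>l).$$
This point satisfies the restrictions in the theorem, and $\lambda_i=\tau$. Give $(\epsilon,\tau,a)$ the measure
$$\Big(\prod_j\lambda_j^{-n_j}\Big)\,\tau^{q-1}\min(1,\tau^{-\zeta})\,g'(\epsilon)\,1\{\epsilon\le\tau\}\,d\epsilon\,d\tau\,\nu(da).$$

Write $x=\sum_{j<i}s_j$ and $y=\sum_{j>l}s_j$, so that $\lambda\cdot s=\tau a\cdot s+x+\omega\epsilon y$. By Tonelli's theorem, the integrated risk of an estimator $d(S,Z)$ is $E_Z\int F_{H_y}(d(s,Z),s)\,m(ds)$, where
$$m(ds)=e^{-x}\prod_j\frac{s_j^{n_j-1}}{\Gamma(n_j)}\,ds,\qquad 
H_y(\tau)=\min(1,\tau^{-\zeta})\int_0^\tau e^{-\omega\epsilon y}g'(\epsilon)\,d\epsilon .$$
Evaluating gamma integrals gives
$$\int e^{-\kappa\tau z-\omega\epsilon y}\,m(ds)\le C\epsilon^{-r}\min\{\tau^{r-N},\tau^{r-n}\}.\tag{2.6}$$
By (2.5) and (2.6), the integrated risk of $\delta=\delta_{\nu,q}$ is at most
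$$C\int_0^1\tau^{q-1+r-N}\int_0^\tau\epsilon^{-r}g'(\epsilon)\,d\epsilon\,d\tau+CI_\eta\int_1^\infty\tau^{q-1+r-n-\zeta}\,d\tau .$$
This is finite because $N\le q\le n-r$.

*The excess risk.* For $\tau<1$ we have $H_y\ge e^{-\omega\tau y}g$ and $H_y'=e^{-\omega\tau y}g'$. For $\tau>1$ we have $H_y=\tau^{-\zeta}H_y(1)$. Thus Lemma 2.3 applies to $H_y$, and
$$\frac{(\tau H_y')^2}{H_y}\le\begin{cases}e^{-\omega\tau y}(\tau g')^2/g,&\tau<1,\\ \zeta^2\tau^{-\zeta}H_y(1),&\tau>1.\end{cases}$$
Using (2.6) again,
$$\int\Big\{F_{H_y}(\delta,s)-\inf_dF_{H_y}(d,s)\Big\}m(ds)\le C\int_0^1\tau^{q-N-1}\frac{(\tau g')^2}{g}\,d\tau+C\zeta^2I_\eta\int_1^\infty\tau^{q-1+r-n-\zeta}\,d\tau .$$
Since $q\ge N$, the first integral on the right is at most $(r+1)\eta+\eta$. Since $q\le n-r$, the second term is at most $C\zeta I_\eta=C\eta$. The total is therefore at most $C\eta$.

*The limit.* Put $\Delta_\eta=F_{H_y}(\delta',s)-F_{H_y}(\delta,s)$. By assumption, $E_Z\int\Delta_\eta\,dm\le0$. The negative part of $\Delta_\eta$ has integral at most $C\eta$, and hence so does the positive part.

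As $\eta\to0$, the probability measure $g'(\epsilon)d\epsilon$ converges weakly to the point mass at zero, and $\zeta\to0$. So $H_y\to1$ pointwise, and $H_y\le1$. Fatou's lemma gives
$$\liminf\Delta_\eta\ge F_1(\delta',s)-F_1(\delta,s)\ge0.$$
A second application shows that $F_1(\delta',s)=F_1(\delta,s)$ almost everywhere. The minimizer of $F_1$ is unique, so $\delta'=\delta$ almost surely. $\Box$

### 2.3 A necessary and sufficient condition

Suppose that $\delta_\psi$ has finite risk somewhere. Let $\Theta$ be the set of ordered $\lambda$ with $\lambda_1=1$ at which its risk is finite, and let $\Lambda$ be the compact closure of $\Theta$. Put
$$\beta(s)=\inf_{\lambda\in\Theta}\frac{\lambda\cdot s}{\lambda_i}.$$
Then $\beta(s)-s_i$ is a nonnegative concave, and hence continuous, function of the other coordinates.

With $w(du)=\prod_{j\ne i}u_j^{n_j-1}du_j\big/\prod_j\Gamma(n_j)$, the risk of $\delta_\psi$ is
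$$\prod_j\lambda_j^{n_j}\int\Phi(\lambda\cdot u,\lambda_i\psi(u))\,w(du),\qquad \Phi(\theta,d)=\int_0^\infty t^{n-1}e^{-\theta t}L(td)\,dt .$$
Here $\Phi(\theta,d)$ is finite exactly when $pd<\theta$. In that case
$$\Phi_d=p\,n!\,\{e^{-p}(\theta-pd)^{-n-1}-\theta^{-n-1}\},\qquad \Phi_{dd}=p^2e^{-p}(n+1)!\,(\theta-pd)^{-n-2}.$$
Using a countable dense subset of $\Theta$, we see that $p\delta_\psi\le\beta$ almost everywhere. The following result is a complete class theorem of the type introduced by Sacks (1963).

**Theorem 2.5.** *If $\delta_\psi$ is admissible, there is a probability measure $\pi$ on $\Lambda$ such that*
$$\int\{\lambda\cdot s-p\lambda_i\delta_\psi(s)\}^{-n-1}\pi(d\lambda)=e^p\int(\lambda\cdot s)^{-n-1}\pi(d\lambda)\tag{2.7}$$
*for almost every $s$ with $p\delta_\psi(s)<\beta(s)$.*

**Proof.** The sets
$$D_h=\{u:\ h^{-1}\le u_j\le h\text{ for all }j,\ \ |\psi(u)|\le h,\ \ p\psi(u)\le(1-h^{-1})\beta(u)\},\qquad h=2,3,\dots,$$
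increase to $\{p\psi<\beta\}$. On $\Lambda\times D_h$ we have $\lambda\cdot u-p\lambda_i\psi(u)\ge\lambda\cdot u/h\ge h^{-2}$. Hence $K_\lambda(u)=\Phi_d(\lambda\cdot u,\lambda_i\psi(u))$ is bounded there and continuous in $\lambda$.

The mixtures $K_\pi=\int K_\lambda\,\pi(d\lambda)$ form a compact convex subset of $L^2(D_h,w)$. Its element $K_\pi$ of least norm satisfies $\langle K_\lambda,K_\pi\rangle\ge\|K_\pi\|^2$ for all $\lambda\in\Lambda$.

Replace $\psi$ by $\psi-\epsilon K_\pi1_{D_h}$. For small $\epsilon>0$, Taylor's formula bounds the change of risk at $\lambda\in\Theta$ by
$$\prod_j\lambda_j^{n_j}\,\{-\epsilon\lambda_i\|K_\pi\|^2+C_h\epsilon^2\lambda_i^2\},$$
with $C_h$ independent of $\lambda$. If $K_\pi\ne0$, then, since $\lambda_i\le1$, a single small $\epsilon$ makes this negative throughout $\Theta$. Outside $\Theta$ the original risk is infinite, so admissibility is contradicted.

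The sets $\{\pi:K_\pi=0\text{ a.e. on }D_h\}$ are therefore nonempty. They are weakly compact and decrease with $h$. Any $\pi$ in their intersection satisfies (2.7). $\Box$

Call $\delta_\psi$ *regular* if either

- $p<0$, or
- $p>0$ and $\{s:p\delta_\psi(s)=s_i+f\}$ is a null set for every continuous function $f\ge0$ of the coordinates other than $s_i$.

For example, $\delta_\psi$ is regular if $p\psi<1$, or if it is linear with coefficient of $s_i$ different from $1/p$. An estimator pieced together from finitely many regular ones is regular.

**Theorem 2.6.** *Let $\delta_\psi$ be regular, and suppose that $\delta_\psi(s)=b\cdot s$ on a set of positive Lebesgue measure. Then $\delta_\psi$ is admissible if and only if $\delta_\psi(s)=b\cdot s$ almost everywhere and, for some $l\ge i$,*
$$b_1\ge\dots\ge b_l>0,\qquad b_j=0\ \text{ for }j>l,\tag{2.8}$$
$$c(n_1+\dots+n_l)\le b_i\le c(N).\tag{2.9}$$

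**Proof.** For sufficiency, write $b_i=c(q)$ and apply Theorem 2.4 to the point mass at $b/b_i$.

Now suppose that $\delta_\psi$ is admissible. Theorem 2.1 gives $\delta_\psi(s)\ge c(n)s_i>0$ almost everywhere. Together with regularity, this shows that $p\delta_\psi<\beta$ almost everywhere. Take $\pi$ from Theorem 2.5, and let $\tilde\pi$ be the image of $\tau^nd\tau\,\pi(d\lambda)$ under $(\tau,\lambda)\mapsto\tau\lambda$. Then, for almost every $s$, the number $d=\delta_\psi(s)$ solves
$$\int e^{-\lambda\cdot s+p\lambda_id}\,\tilde\pi(d\lambda)=e^p\int e^{-\lambda\cdot s}\,\tilde\pi(d\lambda)<\infty.\tag{2.10}$$
Since $e^p\ne1$, the measure $\tilde\pi$ charges $\{\lambda_i>0\}$. So (2.10) has at most one solution $d$ for each $s$.

Define the linear map $P\lambda=\lambda-p\lambda_ib$. By (2.10), the image measure $P\tilde\pi$ and the measure $e^p\tilde\pi$ have finite and equal Laplace transforms on a set of positive measure. The set where both transforms are finite is convex, so its boundary is null, and both are analytic in its interior. They therefore agree on an open set, and
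$$P\tilde\pi=e^p\tilde\pi.\tag{2.11}$$
Thus $d=b\cdot s$ solves (2.10) for every $s$, which gives $\delta_\psi=b\cdot s$ almost everywhere. In particular $b_i\ge c(n)>0$.

Finite risk at some point requires $Ee^{p\lambda_ib_iS_i}<\infty$. Hence $\rho=1-pb_i$ is positive, and it differs from one. Since $\det P=\rho$, the map $P$ is invertible, and by (2.11) it maps the support of $\tilde\pi$ onto itself. Choose $\lambda$ in this support with $\lambda_i>0$. For every integer $h$,
$$P^h\lambda=\lambda+(\rho^h-1)\lambda_i\,b/b_i$$
lies in the closed cone $\{\lambda_1\ge\dots\ge\lambda_k\ge0\}$. Dividing by $\rho^h$ and letting $\rho^h\to\infty$ proves (2.8).

If the first inequality in (2.9) fails, take $J=\{1,\dots,l\}$. If the second fails, take $J=\{i,\dots,k\}$. In either case $\psi_J\ne\psi$ whenever all $u_j$, $j\ne i$, are small. This contradicts Theorem 2.1. $\Box$

**Corollary 2.7.**

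*(i) Let $\delta_\psi$ be regular, and suppose that $\psi\notin(A,B)$ on a set of positive measure. Then the truncated estimator $\delta_{\psi_0}$ is inadmissible, unless $i\in\{1,k\}$ and $\delta_{\psi_0}=c(n)(S_1+\dots+S_k)$ almost surely.*

*(ii) For $p<n_i$, the restricted maximum likelihood estimator of $\sigma_i$ is inadmissible for every $k\ge2$.*

**Proof.** (i) The estimator $\delta_{\psi_0}$ is regular. On a set of positive measure it equals either $c(n)(s_1+\dots+s_i)$ or, when $i=1$, $c(n)(s_1+\dots+s_k)$. The first of these satisfies (2.9) only when $i=k$.

(ii) This estimator is piecewise linear with coefficients of $s_i$ in $(0,1/n_i]$, so it is regular. It equals $S_i/n_i$ when the sample means increase, and $\sum_jS_j/n$ when they decrease. It is therefore not linear. $\Box$

## 3 Estimation when the location parameters are unknown

Now let $\mu_1,\dots,\mu_k$ be unknown real numbers, and assume that all $n_j\ge2$. Put
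$$Y_j=n_j\min_hX_{jh},\qquad T_j=S_j-Y_j,\qquad V_j=T_j/T_i,$$
where again $S_j=\sum_hX_{jh}$. The statistic $(T,Y)$ is sufficient and has independent components. Here $T_j\sim Gamma(n_j-1,\sigma_j)$, and $Y_j-n_j\mu_j$ is exponential with rate $\lambda_j$. The estimators that are equivariant under separate shifts and a common change of scale are
$$\delta_\phi=T_i\,\phi(V).\tag{3.1}$$

Section 2 applies to $T$ with $n_j-1$ in place of $n_j$. In particular, the truncation $\phi_0$ of $\phi$ does not increase the risk, and it satisfies
$$\phi_0\ge c(n-k).\tag{3.2}$$
This is the estimator of Theorem 3.2 of Kayal and Patra (2023), which proves inadmissibility only when $\phi_0\ne\phi$ with positive probability.

### 3.1 Improving upon affine equivariant estimators

Let $\chi(v_i,\dots,v_k)$ be a measurable function with $\chi\le\phi$ almost everywhere. Define
$$\gamma_\chi=\Big\{T_i\,\chi(V_i,\dots,V_k)-c(N)\sum_{j\ge i}S_j\Big\}^+\,1\{Y_i>0,\dots,Y_k>0\},$$
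and let $G=\sum_{j\ge i}\lambda_jS_j$. On $\{\gamma_\chi>0\}$ we have $\lambda_i(\delta_\phi-\gamma_\chi)\ge c(N)G$. As in (2.3),
$$L(\lambda_i\delta_\phi)\ge L(\lambda_i(\delta_\phi-\gamma_\chi))+\lambda_i\gamma_\chi L'(c(N)G),\tag{3.3}$$
with strict inequality where $\gamma_\chi>0$.

Condition on $T_j/T_i=v_j$ and $Y_j/T_i=w_j>0$ for $j\ge i$. This fixes $\gamma_\chi/G$. The conditional density of $T_i$ is proportional to
$$t^{N-1}\exp\Big\{-t\sum_{j\ge i}\lambda_j(v_j+w_j)\Big\},\qquad t>\max\Big\{0,\ \max_{j\ge i}\frac{n_j\mu_j}{w_j}\Big\}.$$
So $G$ has the $Gamma(N,1)$ distribution, conditioned to exceed a constant. The function $t\mapsto tL'(c(N)t)$ changes sign once, from negative to positive. By (1.1) its mean under $Gamma(N,1)$ is zero, so its integral over every upper tail is nonnegative. The last term of (3.3) therefore has nonnegative conditional mean.

Finally, every positive vector $(v,w)$ has positive density at every parameter point. We have proved the following.

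**Theorem 3.1.** *The risk of $\delta_\phi-\gamma_\chi$ is nowhere larger than that of $\delta_\phi$. If $\gamma_\chi>0$ on a set of positive Lebesgue measure, it is strictly smaller wherever the risk of $\delta_\phi$ is finite. This is the case when $\chi$ is a constant greater than $c(N)$.*

### 3.2 Existence of admissible affine equivariant estimators

We now reduce the problem to that of Section 2 by turning sample minima into additional populations. The reduction uses the self-decomposability of the exponential distribution, in the form used by Gaver and Lewis (1980).

Let $0<\epsilon\le\lambda$. Let $\xi$ be zero with probability $\epsilon/\lambda$, and otherwise exponential with rate $\epsilon$. Then the sum of $\xi$ and an independent exponential variable with rate $\lambda$ is exponential with rate $\epsilon$, because
$$\Big\{\frac\epsilon\lambda+\Big(1-\frac\epsilon\lambda\Big)\frac{\epsilon}{\epsilon+t}\Big\}\frac{\lambda}{\lambda+t}=\frac{\epsilon}{\epsilon+t},\qquad t\ge0.\tag{3.4}$$

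**Theorem 3.2.** *Let $\nu$ be a finitely supported probability measure on $\mathcal A_l$, and suppose that*
$$N\le q\le n_1+\dots+n_l-l.$$
*Then $\delta_{\nu,q}(T)$, defined by (2.4), is admissible when the locations are unknown.*

**Proof.** Suppose that the risk of $\delta'(T,Y)$ is nowhere larger than that of $\delta_{\nu,q}(T)$. Fix $y_0\in\mathbb R$. Take any rates
$$\lambda_1\ge\dots\ge\lambda_k\ge\epsilon_i\ge\dots\ge\epsilon_k>0\tag{3.5}$$
with $\lambda_j\ge1$ for $j<i$, and set $\epsilon_j=1$ for $j<i$. Then $\epsilon_j\le\lambda_j$ for all $j$.

Choose the locations at random, with $n_j\mu_j=y_0+\xi_j$. Here the $\xi_j$ are independent and distributed as above for the pairs $(\epsilon_j,\lambda_j)$. By (3.4), the variables $Y_j-y_0$ become independent exponentials with rates $\epsilon_j$, independent of $T$. The risk inequality is preserved by this averaging.

The vector $(T_1,\dots,T_k,Y_i-y_0,\dots,Y_k-y_0)$ now follows the model of Section 2. It has $2k-i+1$ populations, ordered rates (3.5), and sample sizes
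$$n_1-1,\ \dots,\ n_k-1,\ 1,\ \dots,\ 1.$$
These sizes sum to $N$ from the $i$-th onwards, and the first $l$ of them sum to $n_1+\dots+n_l-l$. The remaining vector $Z=(Y_j)_{j<i}$ is independent of the rest and has a fixed distribution.

Extend the atoms of $\nu$ by zeros and apply Theorem 2.4. It gives $\delta'(t,y)=\delta_{\nu,q}(t)$ for almost every $(t,y)$ with all $y_j>y_0$. Letting $y_0\to-\infty$ through the integers completes the proof. $\Box$

The inequality $n-k<N$ is equivalent to $n_1+\dots+n_{i-1}<k$. When it holds, $c(n-k)>c(N)$, and by (3.2) Theorem 3.1 applies to every $\phi_0$ with $\chi=c(n-k)$. When it fails, Theorem 3.2 applies with $l=k$. This gives our main result.

**Theorem 3.3.** *For every $p\neq0$, the class (3.1) contains an admissible estimator of $\sigma_i$ if and only if $n_1+\dots+n_{i-1}\ge k$. More precisely:*

*(i) If $n_1+\dots+n_{i-1}<k$, every $\delta_\phi$ is inadmissible. The estimator*
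$$\delta_{\phi_0}-\Big\{c(n-k)T_i-c(N)\sum_{j\ge i}S_j\Big\}^+1\{Y_i>0,\dots,Y_k>0\}$$
*has strictly smaller risk than $\delta_{\phi_0}$ at every parameter point where the latter risk is finite.*

*(ii) If $n_1+\dots+n_{i-1}\ge k$, then $\delta_{\nu,q}(T)$ is admissible for every finitely supported $\nu$ on $\mathcal A_k$ and every $q\in[N,n-k]$. In particular, the pooled estimator $c(n-k)(T_1+\dots+T_k)$ is admissible.*

In case (ii), these estimators ignore the sample minima and still cannot be improved. This contrasts with the one-sample results of Arnold (1970) and Zidek (1973).

The characterization in Theorem 2.6 also carries over.

**Theorem 3.4.** *Let $\delta_\phi$ be regular, and suppose that $\delta_\phi(t)=b\cdot t$ on a set of positive measure. Then $\delta_\phi$ is admissible if and only if $\delta_\phi(t)=b\cdot t$ almost everywhere and, for some $l\ge i$, condition (2.8) holds and*
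$$c(n_1+\dots+n_l-l)\le b_i\le c(N).$$

**Proof.** Sufficiency follows from Theorem 3.2. Conversely, an admissible $\delta_\phi$ is admissible among the functions of $T$. Theorem 2.6, applied to $T$, then gives linearity, (2.8) and the lower bound on $b_i$. Theorem 3.1 with $\chi=b_i$ gives the upper bound. $\Box$

### 3.3 A numerical illustration

Table 1 applies Theorems 2.6 and 3.4 to the pooled estimators $c(q)\sum_jS_j$ (known locations) and $c(q)\sum_jT_j$ (unknown locations). The entries are exact and hold for all $p\ne0$.

**Table 1.** Values of $q$ for which the pooled estimator of $\sigma_i$ is admissible, for $k=5$ and equal sample sizes.

| Sample size | Locations | $i=1$ | $i=2$ | $i=3$ | $i=4$ | $i=5$ |
|---|---|---|---|---|---|---|
| 2 | known | 10 | [8, 10] | [6, 10] | [4, 10] | [2, 10] |
| 2 | unknown | none | none | none | [4, 5] | [2, 5] |
| 3 | known | 15 | [12, 15] | [9, 15] | [6, 15] | [3, 15] |
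| 3 | unknown | none | none | [9, 10] | [6, 10] | [3, 10] |

By Theorem 3.3, every estimator of the form (3.1) is inadmissible in the cells marked "none". For a common sample size $n_1$, this happens exactly for the first $\lceil k/n_1\rceil$ scale parameters. So the phenomenon is not confined to the smallest scale.

## 4 Conclusion

For known locations, we have strengthened the truncation theorem of Kayal and Patra (2023). We have also shown that regular truncated estimators remain inadmissible, apart from the pooled estimator. For unknown locations, the hypothesis of the truncation theorem can be dropped exactly when $n_1+\dots+n_{i-1}<k$, and the improvement is then explicit.

In both models, admissibility is completely decided for regular equivariant estimators that are linear on a set of positive measure. For general nonlinear estimators, outside the case of Theorem 3.3(i), a gap remains between our necessary and our sufficient conditions. We make no claim of minimaxity for the admissible estimators constructed here.
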